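\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\cut}{\mathrm{Cut}}
\newcommand{\Select}{\textup{\textsc{Select}}}
\newcommand{\Rich}{\textup{\textsc{Rich}}}
\newcommand{\Share}{\textup{\textsc{Share}}}

\title{One Cut per Player:\\ Randomized Proportional Cake Cutting with $n+o(n)$ Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1948 Steinhaus asked how many cuts are needed to divide a cake fairly among $n$ players. We answer this question asymptotically for randomized algorithms, in the Robertson-Webb model with free evaluations and truthful players. We give an algorithm that always achieves exact proportional fairness and makes $n+o(n)$ cuts in expectation, whereas $n-1$ cuts are needed just to produce $n$ pieces. All but $o(n)$ players receive a single interval. Both the randomness and these exceptions are necessary: a deterministic algorithm needs $\lceil 3n/2\rceil-2$ cuts, and, if zero-value regions are allowed, a randomized algorithm that gives everyone an interval needs $(4n-5)/3$ cuts in expectation.
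\end{abstract}

\section{Introduction}

\subsection{Problem Statement}\label{subsec:model}

A cake, modeled as the interval $(0,1)$, is to be shared by $n\ge2$ players. Player $p$ has a private nonnegative integrable density $\mu_p$, and her value for a set $X$ is $V_p(X)=\int_X\mu_p$. We write $V_p(a,b)$ for her value of the interval $(a,b)$. It will be convenient to scale the densities so that $V_p(0,1)=n$. A partition of the cake into one part per player is then \emph{proportionally fair} if every player values her own part at least $1$.

We work in the Robertson-Webb model~\cite{RWbook,WS}, in which an algorithm learns about the densities through two kinds of queries. A cut query $\cut_p(\alpha)$ returns the smallest $y$ with $V_p(0,y)=\alpha$. An evaluation query $E_p(y)$, where $y$ was returned by an earlier cut query to any player, returns $V_p(0,y)$. The cut points divide the cake into intervals that we call \emph{slices}, and a \emph{piece} is a union of slices. As in~\cite{EvenPaz,WS,EP}, each player's part must be a piece, so every boundary in the output is paid for by a cut. In particular, $n-1$ cuts are always necessary. The objective is to minimize the number of cuts; evaluations are free.

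The densities are fixed before the algorithm starts, and the players answer truthfully. A randomized algorithm may draw uniform real numbers. It must halt with probability one, and its output must always be proportionally fair.

\subsection{Essential Background}

The problem of minimizing the number of cuts was posed by Steinhaus~\cite{Steinhaus}, in the same paper that presented the $O(n^2)$-cut algorithm of Banach and Knaster. A continuously moving knife achieves $n-1$ cuts~\cite{DS}, but it requires the players to monitor a continuum of positions. The question is how much more a discrete algorithm has to pay.

Even and Paz~\cite{EvenPaz} gave a deterministic algorithm with $O(n\log n)$ cuts and a randomized algorithm with $O(n)$ expected cuts. They conjectured that a linear bound is impossible without randomness. Arndt, Im, Moseley and Pruhs~\cite{AIMP} recently refuted this with their deterministic Late-Early algorithm. All three algorithms give every player an interval. Shah~\cite{Shah} then showed that with randomness and disconnected parts, $O(n)$ expected queries suffice even when evaluations are counted.

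So the number of cuts is $\Theta(n)$ with or without randomness, and with or without connected parts. Since $n-1$ cuts are unavoidable, what is left of Steinhaus' question is the size of the overhead, and about this very little was known. For deterministic algorithms the optimal numbers of cuts for $n=2,3,4,5$ are $1,3,4,6$~\cite{EvenPaz,Webb,RWbook}. Even and Paz proved that $n-1$ cuts do not suffice deterministically for any $n\ge3$. In fact, with $n-1$ cuts a deterministic algorithm can guarantee each player a $\frac1{2n-2}$ fraction of the cake and no more~\cite{RW95,Krumke}. All lower bounds on cuts alone that we are aware of exceed $n-1$ by only an additive constant.

\subsection{Our Results}

We show that for randomized algorithms the overhead is of lower order. Asymptotically, a discrete algorithm needs no more cuts than a moving knife.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{subsec:model} there is a randomized algorithm, which we call the Overbooking algorithm, that achieves proportional fairness using $n+O(n^{0.99})$ cuts and $O(n^2)$ evaluations in expectation. In every output, all but $O(n^{0.99})$ players receive a single interval.
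\end{theorem}

Thus the optimal expected number of cuts is $(1+o(1))n$. The theorem is asymptotic: we have not optimized the exponent, and the hidden constant is very large.

The algorithm uses random choices, and it gives a few players disconnected parts. Giving up either feature costs a linear number of additional cuts.

\begin{theorem}\label{thm:det}
Every deterministic algorithm that achieves proportional fairness makes at least $\lceil 3n/2\rceil-2$ cuts on some instance. This holds even if parts may be disconnected and all densities are strictly positive.
\end{theorem}

\begin{theorem}\label{thm:conn}
Consider a randomized algorithm that achieves proportional fairness and gives every player a single interval on all instances, including those with zero-value regions. On some instance it makes at least $(4n-5)/3$ cuts in expectation.
\end{theorem}

The bound in Theorem~\ref{thm:det} equals the known optimum for each of $n=2,3,4,5$. Together with Theorem~\ref{thm:main}, it shows that part of Even and Paz's intuition survives the refutation of their conjecture. Randomness does reduce the number of cuts, by a factor of at least $\frac32-o(1)$, and by~\cite{AIMP} this factor is bounded.

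Section~\ref{sec:story} explains the ideas behind the algorithm. Section~\ref{sec:alg} proves Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves the two lower bounds. Section~\ref{sec:related} discusses further related work.

\section{The Story Behind the Algorithm}\label{sec:story}

Suppose that $L$ players each value an interval $B$ at least $L$, and that one of them halves it. If exactly half of the players prefer each side, we can recurse and the cut was well spent. Otherwise it may have to be made again. Choosing the cutter at random makes her typical of the group, but rarely makes her the exact median. Most cuts in a divide-and-conquer algorithm occur in subproblems of constant size, so this wastes a constant fraction of them.

The first idea is to \emph{overbook} the interval. We offer $B$ to a pool of $P\gg L$ players who all value it at least $L$, intending to serve only $L$ of them. A random member halves $B$, everybody moves to the half she prefers, and we repeat in both halves. The groups become uneven, but if $P$ is a large enough power of $L$ then probably none of them dies out. After $L-1$ cuts there are $L$ intervals, and each is worth at least $1$ to every member of its group. No cut has been wasted.

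The difficulty lies with the pool members who go unserved. One who valued $B$ at $L+x$ has seen the cake shrink by $L+x$ while only $L$ competitors left. We say that she has incurred a debt of $x$. Exact fairness does not allow us to ignore a debt, however small. We also cannot afford a cut per debtor to settle it.

The second idea is to cover the debts in aggregate. Let $h$ be the player who values $B$ the most, say at $L+x$. She is satisfied with a $\frac1{L+x}$ fraction of $B$, which is less than $\frac1L$. Giving her exactly this fraction saves about $x/L$, while the new debts total at most $Px$. That looks like a bad trade. However, the saving benefits every remaining player, while each debt concerns only one. As long as many more than $PL$ players remain, the average player comes out ahead. So we stop when $n^{0.49}$ or so players are left, and divide the rest of the cake in unequal shares, with debtors getting larger shares. The comparison is linear in $x$, so it works however tiny the disagreements are. Division in arbitrary real proportions is supplied by a randomized subroutine of Shah~\cite{Shah}. It is expensive, but only $o(n)$ players will take part in it.

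Three complications remain. First, the saving has to be put somewhere, and it may be an arbitrarily small crumb. We bundle it with cake worth about $1$, and spread the bundle over $O(\log n)$ players as an advance on their shares. Second, a player may have nearly all of her value inside $B$. Such \emph{heavy} players must be served at once. They may be numerous, but they are so rich that they can be served without waste. Third, a player may be passed over again and again until her debt is too large, so we give priority to those who have waited long enough.

\section{The Overbooking Algorithm}\label{sec:alg}

Section~\ref{subsec:tools} states three subroutines, and Section~\ref{subsec:solvency} introduces the invariant. The algorithm is described in Section~\ref{subsec:description}, and the subroutines are implemented in Section~\ref{subsec:impl}. We prove correctness in Section~\ref{subsec:correct} and count the cuts in Section~\ref{subsec:complexity}.

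\subsection{Three Subroutines}\label{subsec:tools}

After each cut we have all players evaluate the new point. Hence every player's value for every piece is known at all times.

The three subroutines come from earlier work. The first is the random pivoting of Even and Paz~\cite{EvenPaz}. Fix an interval $(c,1)$, a set of players and an integer $P\ge1$. Call a point $y$ a \emph{$\theta$-threshold} if at least $P$ of these players value $(c,y)$ at least $\theta$, and at most $P$ of them value it more than $\theta$.

\begin{lemma}[\Select]\label{lem:select}
If the set has more than $P$ players and each values $(c,1)$ more than $\theta>0$, then a $\theta$-threshold can be found with $O(\log n)$ expected cuts.
\end{lemma}

The second is the $\frac1{2n-2}$ guarantee of~\cite{RW95,Krumke}.

\begin{lemma}[\Rich]\label{lem:rich}
If each of $k\ge1$ players values an interval $X$ at least $\max\{1,2k-2\}$, then $k-1$ cuts suffice to partition $X$ into one interval per player, each worth at least $1$ to its recipient.
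\end{lemma}

The third is essentially Proposition~8 and Corollary~9 of Shah~\cite{Shah}, which build on Fink's protocol~\cite{Fink}.

\begin{lemma}[\Share]\label{lem:share}
Let $X$ be a piece, and let $k$ players have amounts $g_p\ge1/n$ with $V_p(X)>0$ and $\sum_p g_p/V_p(X)\le1$. With $O(k^2\log n)$ expected cuts, $X$ can be partitioned among these players so that each $p$ values her part at least $g_p$.
\end{lemma}

\subsection{Demands, Debts, and the Solvency Condition}\label{subsec:solvency}

Let $\ell$ be the smallest power of two that is at least $8\log_2n$, and let $L$ be the largest power of two that is at most $n^{1/64}$. Set
\[
P=L^7,\qquad T=L^9 .
\]
We assume that $n$ is large enough that $\ell\ge16$ and $L\ge16\ell$. For the finitely many other values of $n$, any of the classical algorithms will do.

The algorithm maintains an unassigned interval $C=(c,1)$ and a set of \emph{active} players. An active player $p$ has a \emph{demand} $d_p$, and already owns cake that she values at least $1-d_p$. Initially $C$ is the whole cake and everyone is active with demand $1$. Cake is handed out in two ways.
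\begin{itemize}
\item To \emph{serve} $p$ is to give her a piece that she values at least $d_p$. She then stops being active.
\item To give $p$ an \emph{advance} of $g$ is to give her a piece that she values at least $g$, and to decrease $d_p$ by $g$. She stays active.
\end{itemize}
An active player is \emph{fresh} if she has never received an advance, and \emph{partial} otherwise. We write $D$ for the total demand of the active players.

The algorithm works in rounds. Each round has a \emph{price} $\theta\in\{L,L+1\}$, and hands out a \emph{block} $B$ taken from the left end of $C$. With sums taken over the completed rounds, define the \emph{book value} of the remaining cake and the \emph{debt} of player $p$ by
\[
A=n-\sum\theta,\qquad t_p=\sum\max\{0,\,V_p(B)-\theta\}.
\]
It is immediate from these definitions that
\begin{equation}\label{eq:value}
V_p(C)\ge A-t_p .
\end{equation}

\begin{definition}
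The solvency condition holds if $t_p\le2P^3T$ for every active player $p$, and
\[
\sum_{p\text{ active}}t_p\le 2PT\,(A-D).
\]
\end{definition}

The solvency condition holds initially, and it implies $A\ge D$. It plays the role that the subsistence condition plays in~\cite{AIMP}: it certifies that a fair division can still be completed even though some players may value $C$ at less than the total demand.

\subsection{The Algorithm Description}\label{subsec:description}

The outline is given in Algorithm~\ref{alg:main}. In any round, an active player is \emph{heavy} if she values the current block at least $T$, and \emph{light} otherwise. The round is \emph{narrow} if its price is $L$ and \emph{wide} if its price is $L+1$.

\begin{algorithm}[H]
\caption{Overbooking}\label{alg:main}
\begin{algorithmic}[1]
\While{$D\ge L^{31}$}
\State Use \Select\ to find an $L$-threshold $y$ for the active players. Set $\theta:=L$, $B:=(c,y)$
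\If{at least $8$ heavy players are partial}
\State Use \Select\ to find an $(L+1)$-threshold $y'$
\State Set $\theta:=L+1$, $y:=\max\{y,y'\}$, $B:=(c,y)$\label{line:wide}
\EndIf
\State Choose a \emph{pool} $Q$ of $P$ active players such that $V_p(B)\ge\theta$ for $p\in Q$, and $V_p(B)\le\theta$ for all other active $p$\label{line:pool}
\State Mark a player $h\in Q$ who values $B$ the most
\If{some member of $Q$ has been in at least $P^3$ earlier pools}
\State Mark a member of $Q$ who has been in the most earlier pools. Call her the \emph{senior}
\EndIf
\If{$\theta=L$}
\State Mark all heavy partial players \Comment{There are at most $7$}
\EndIf
\State Build a halving tree on $(B,Q)$
\State Hand out the interval of each terminal node of the tree
\State Set $c:=y$ and erase the marks
\EndWhile
\State Serve all active players from $C$ using \Share\label{line:final}
\end{algorithmic}
\end{algorithm}

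\paragraph{Building the halving tree.}
A node consists of an interval $X$, a group $G$ of players, and a \emph{size}. The root is $(B,Q)$ and has size $L$. To \emph{split} a node, we ask a uniformly random member of $G$ to cut $X$ into two halves of equal value to her. Each member of $G$ joins the half that she values more. Indifferent members are distributed so as to make the two groups as equal in number as possible. Each child has half the size of its parent. By induction, every member $p$ of a node of size $s$ satisfies
\begin{equation}\label{eq:node}
V_p(X)\ \ge\ \frac sL\,V_p(B)\ \ge\ \frac sL\,\theta\ \ge\ s .
\end{equation}

All nodes of size greater than $\ell$ are split. The $L/\ell$ nodes of size $\ell$ are called \emph{cells}. A cell is
\begin{itemize}
\item \emph{crowded} if it has at least $4\ell$ heavy members;
\item \emph{delicate} if it is not crowded, and it has a marked member or at least $3\ell$ light partial members;
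\item \emph{plain} otherwise.
\end{itemize}
A plain cell is split further, all the way down to $\ell$ nodes of size $1$, which we call \emph{slots}. The \emph{terminal} nodes are the crowded cells, the delicate cells and the slots. Their intervals partition $B$, and their groups partition $Q$.

The tree is built level by level. If some level has a node with fewer than $8\ell$ members, we abandon the attempt and start again from the root with new random choices. No cake is handed out until an attempt succeeds.

\paragraph{Handing out a slot.}
Let $q$ be a light fresh member. If there is no heavy member, serve $q$ with the whole slot. If there are heavy members and all of them are fresh, serve them using \Rich. Otherwise call the slot \emph{mixed}, and serve $q$ and all heavy members using \Share.

\paragraph{Handing out a crowded cell.}
If the cell does not contain a senior, serve its heavy members using \Rich. If it does, serve the senior and the heavy members using \Share.

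\paragraph{Handing out a delicate cell $(X,G)$.}
Let $M$ be the set of members who are heavy or marked, and put
\begin{equation}\label{eq:rho}
\rho=\ell-\sum_{p\in M}d_p\,\frac{\ell}{V_p(X)} .
\end{equation}
Choose $3\ell$ \emph{fillers} from $G\setminus M$. If the cell has no marked member, choose them all to be partial. List the fillers in nonincreasing order of the number of advances they have received. Let $F$ be the longest prefix of this list whose total demand is at most $\rho-1$, and let $r=\rho-\sum_{p\in F}d_p$. With one call to \Share, serve everyone in $M\cup F$, and give an advance of $2r/\ell$ to each of the last $\ell/2$ fillers.

\subsection{Implementation Details}\label{subsec:impl}

We include proofs of the three subroutine lemmas so that the paper is self-contained.

Given a piece $X$, a player $p$ and $0<\alpha\le V_p(X)$, one cut finds the shortest prefix of $X$ that $p$ values at $\alpha$. Indeed, let $(u,w)$ be the first slice of $X$ with $V_p(X\cap(0,w))\ge\alpha$. The required point is $\cut_p\bigl(V_p(0,u)+\alpha-V_p(X\cap(0,u))\bigr)$. All our cuts are of this form.

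\begin{proof}[Proof of Lemma~\ref{lem:select}]
We maintain points $a<b$ such that fewer than $P$ players value $(c,a)$ at least $\theta$, and more than $P$ players value $(c,b)$ more than $\theta$. Initially $a=c$ and $b=1$. A player $p$ is a \emph{candidate} if $V_p(c,a)<\theta<V_p(c,b)$. The two conditions guarantee that a candidate exists.

Let $y_p$ be the smallest point with $V_p(c,y_p)=\theta$. Choose a uniformly random candidate $p$ and cut at $y_p\in(a,b)$. If this is not a $\theta$-threshold, then it can replace either $a$ or $b$. In the first case all remaining candidates $q$ have $y_q>y_p$, and in the second they all have $y_q<y_p$. Hence the expected number of candidates is multiplied by at most $3/4$ in each step, where we count it as zero once the search has ended. The search is still running after $i$ steps with probability at most $n(3/4)^i$, which gives the bound.
\end{proof}

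\begin{proof}[Proof of Lemma~\ref{lem:rich}]
We use induction on $k$, the case $k=1$ being trivial. For $k\ge2$, scale the values down so that everyone values $X$ at exactly $2k-2$. Have one player halve $X$, and let $v_1\ge\dots\ge v_k$ be the players' values for the left half. Then $v_1\ge k-1\ge v_k$. Let $j\le k-1$ be the largest index with $v_j\ge\max\{1,2j-2\}$; the index $1$ qualifies. The first $j$ players recurse on the left half, and the others on the right half. If $j=k-1$, the last player values the right half at least $k-1\ge1$. Otherwise $v_{j+1}<2j$, so each of the last $k-j\ge2$ players values the right half more than $2(k-j)-2$. The number of cuts is $1+(j-1)+(k-j-1)=k-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:share}]
As in~\cite{Shah}, we use bisection, then random arcs, and then Fink's insertion of players.

First consider two players $p$ and $q$, who are to receive fractions $f$ and $1-f$ of their own values for a piece $X$, where $0<f\le\frac12$. If one of them values $X$ at zero, the other takes it all. If $f<\frac14$, then $p$ halves $X$, and $q$ takes the half she prefers, which carries a fraction $z\ge\frac12$ of her value. They recursively divide the other half with fractions $2f$ and $1-2f$. Player $p$ gets a fraction at least $f$, and $q$ gets at least $z+(1-z)(1-2f)\ge1-f$. So after $O(\log(1/f))$ cuts we may assume that $\frac14\le f\le\frac12$.

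Normalize both players' values of $X$ to $1$. For $t\in[0,1)$ let $X_t$ be the shortest prefix of $X$ that $p$ values at $t$, and put $e(t)=V_q(X_t)-t$. Regard $[0,1)$ as a circle. To an arc $[a,b)$ associate the piece $X_b\setminus X_a$ if $a\le b$, and $(X\setminus X_a)\cup X_b$ otherwise. This correspondence preserves disjointness and containment. Player $p$ values an arc at its length, and $q$ values it at its length plus $e(b)-e(a)$.

In one \emph{trial} we draw independent uniform points $a,b,x$ on the circle. Let $I=[a,b)$ have length $\lambda$, and let $J=[x,x')$ have length $|f-\lambda|$. If $\lambda\le f$ and $I\cap J=\emptyset$, put $Y=I\cup J$. If $\lambda>f$ and $J\subseteq I$, put $Y=I\setminus J$. In either case four cuts produce $Y$, and $V_p(Y)=f$. The trial succeeds if $Y$ is defined and $V_q(Y)\le f$. Then $p$ takes $Y$ and $q$ takes the rest.

For uniform $t$, choose quantiles $u$ and $w$ with
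\[
\Pr[e(t)<u]\le\tfrac1{16}\le\Pr[e(t)\le u],\qquad
\Pr[e(t)>w]\le\tfrac1{16}\le\Pr[e(t)\ge w].
\]
With probability at least $2^{-8}$ we have $e(b)-e(a)\le u-w$. Fix such $a$ and $b$. Then $Y$ is defined with probability $1-f$ if $\lambda\le f$, and with probability $f$ otherwise. Both are at least $\frac14$. When $Y$ is defined,
\[
V_q(Y)=f+e(b)-e(a)\pm\bigl(e(x')-e(x)\bigr),
\]
where the sign depends only on $\lambda$. Each of $x$ and $x'$ is uniform, so the last term exceeds $w-u$ with probability at most $\frac18$. Thus a trial succeeds with probability at least $2^{-11}$, and we repeat until one does.

For $k$ players, let $f_1,\dots,f_k$ be the numbers $g_p/V_p(X)$, scaled up to sum to $1$. Each is at least $n^{-2}$. Put $S_j=f_1+\dots+f_j$. Player $1$ starts with all of $X$. For $j=2,\dots,k$, player $j$ divides the current part of each earlier player with that player, in fractions $f_j/S_j$ and $S_{j-1}/S_j$ respectively. By induction, each player $i\le j$ then holds a fraction at least $f_i/S_j$ of her value for $X$. There are fewer than $k^2$ two-player divisions, and in each of them both fractions are at least $n^{-2}$.
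\end{proof}

\subsection{Correctness Analysis}\label{subsec:correct}

Let $j_p$ be the number of advances that $p$ has received, and let $a_p$ be the number of pools she has been in. We show by induction that, between rounds, the solvency condition holds together with
\begin{align}
\sum_{p\text{ active}}2^{\,j_p}&\le n,\label{eq:adv}\\
\sum_{p\text{ active}}\Bigl(1+\frac1P\Bigr)^{\max\{0,\,a_p-P^3\}}&\le n.\label{eq:age}
\end{align}
All three statements hold initially. In Lemmas~\ref{lem:legal} to~\ref{lem:solvent} we fix a round and assume that they hold at its start. We also assume that all earlier advances were smaller than $4/\ell$; Lemma~\ref{lem:legal} extends this to the current round. By~\eqref{eq:adv} we have $j_p\le\log_2n\le\ell/8$, and therefore
\begin{equation}\label{eq:half}
\tfrac12\le d_p\le1\qquad\text{for every active }p .
\end{equation}

\begin{lemma}\label{lem:legal}
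The pool exists and contains all heavy players. Once a halving tree has been built, all of its terminal nodes can be handed out as described, and every advance is smaller than $4/\ell$. All heavy players are served, and so is the senior if there is one.
\end{lemma}

\begin{proof}
There are at least $D\ge L^{31}>P$ active players. By~\eqref{eq:value} and solvency, each of them values $C$ at least $D-2P^3T\ge L^{31}-2L^{30}>L+1$. So \Select\ applies. In line~\ref{line:wide} the larger of the two points is an $(L+1)$-threshold, because at least $P$ players reach the value $L+1$ at $y'$, and at most $P$ players exceed it at either point. Hence the pool in line~\ref{line:pool} exists. It contains all heavy players since $T>\theta$.

By~\eqref{eq:node}, a heavy member of any node values that node at least $T/L=L^8\ge2P$. This justifies every call to \Rich. It remains to check the choices of players and the calls to \Share. Recall that every node has at least $8\ell$ members.

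\emph{Slots.} A plain cell has fewer than $4\ell$ heavy members and fewer than $3\ell$ light partial members. So each of its slots has a light fresh member $q$. In a narrow round all heavy partial players are marked, so none of them lies in a plain cell. Mixed slots therefore occur only in wide rounds, where~\eqref{eq:node} gives $V_q(X)\ge(L+1)/L$. The fractions requested in a mixed slot sum to at most $\frac L{L+1}+\frac{4\ell}{L^8}\le1$.

\emph{Crowded cells.} If the senior is present, the requested fractions sum to at most $\frac1\ell+\frac P{L^8}\le1$.

\emph{Delicate cells.} The set $M$ consists of fewer than $4\ell$ heavy players and at most two light ones. So $G\setminus M$ has at least $3\ell$ members. If nobody in the cell is marked, then $G\setminus M$ has at least $3\ell$ partial members by the definition of a delicate cell. Hence the fillers can be chosen.

By~\eqref{eq:node}, a heavy player contributes at most $L/T$ to the sum in~\eqref{eq:rho}, and a light player contributes at most $1$. Thus $\ell-3\le\rho\le\ell$. By~\eqref{eq:half} we have $|F|\le2\ell$, so $F$ is disjoint from the last $\ell/2$ fillers. The maximality of $F$ gives $1\le r<2$, and hence
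\begin{equation}\label{eq:F}
|F|\ \ge\ \rho-r\ >\ \ell-5\ \ge\ \ell/2 .
\end{equation}
Each advance lies in $[2/\ell,4/\ell)$. The fillers request a total amount of exactly $\rho$, and each of them values $X$ at least $\ell$. So the requested fractions sum to at most $\sum_{p\in M}d_p/V_p(X)+\rho/\ell=1$.

Every rule serves all heavy members of its node. The senior is marked, so she lies in a crowded or delicate cell and is served there.
\end{proof}

The next lemma shows that the tree is almost always built at the first attempt. In particular, the round ends with probability one.

\begin{lemma}\label{lem:tree}
Each attempt to build the halving tree is abandoned with probability at most $1/L$.
\end{lemma}

\begin{proof}
Consider splitting a node with $m\ge2$ members. Order the members by the points at which they would halve the node, breaking ties by index. This order does not depend on the choice of the cutter, so her rank $i$ is uniform in $\{1,\dots,m\}$. The members before her weakly prefer the left half, those after her weakly prefer the right half, and she is indifferent. So the left group could be given $b$ members, where $b=i$ if $i\le\lfloor m/2\rfloor$ and $b=i-1$ otherwise. The split that the algorithm chooses is at least this even.

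The function $\varphi(b)=b^{-1/2}+(m-b)^{-1/2}$ decreases as the split becomes more even. As $i$ varies, $b$ takes each value in $\{1,\dots,m-1\}$ once, and takes the value $\lfloor m/2\rfloor$ one additional time. So the children's groups $G_1$ and $G_2$ satisfy
\[
\mathbb E\bigl[|G_1|^{-1/2}+|G_2|^{-1/2}\bigr]
\le\frac1m\Bigl(2\sum_{b=1}^{m-1}b^{-1/2}+2\Bigr)
\le\frac{2(2\sqrt m-1)+2}{m}=4m^{-1/2}.
\]
It follows that the expected sum of $|G|^{-1/2}$ over the nodes created at depth $k$ is at most $4^kP^{-1/2}$. The depth is at most $\log_2L$, so the expected sum over all created nodes is at most $\frac43L^2P^{-1/2}=\frac43L^{-3/2}$. If the attempt is abandoned, this sum exceeds $(8\ell)^{-1/2}$. By Markov's inequality, that happens with probability at most $\frac43\sqrt{8\ell}\,L^{-3/2}$, which is at most $1/L$ because $L\ge16\ell$.
\end{proof}

\begin{lemma}\label{lem:potentials}
Inequalities~\eqref{eq:adv} and~\eqref{eq:age} hold at the end of the round.
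\end{lemma}

\begin{proof}
Advances are given only in delicate cells. In such a cell, $\ell/2$ terms of~\eqref{eq:adv} are doubled. By~\eqref{eq:F} at least $\ell/2$ fillers are served, and by the order of the list each of their terms is at least as large as any term that is about to be doubled. So the sum does not increase.

If there is no senior, then every pool member has $a_p\le P^3$ after the round, and no term of~\eqref{eq:age} increases. If there is a senior, let $\omega$ be her term at the start of the round. It is the largest term in the pool, so each of the other $P-1$ terms grows by at most $\omega/P$. The senior is served and her term disappears. Again the sum does not increase.
\end{proof}

We come to the central estimate. Put
\[
x=\min\{V_h(B),T\}-\theta\ \ge\ 0 .
\]
This number bounds the new debt of any player who remains active. The next lemma shows that the round also yields a saving proportional to $x$.

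\begin{lemma}\label{lem:progress}
The round decreases $D$ by at least $\theta+\dfrac{x}{2T}$.
\end{lemma}

\begin{proof}
Define the \emph{surplus} of a cell to be the decrease in demand that occurs within it, minus $\ell$. There are $L/\ell$ cells, so $D$ decreases by $L$ plus the total surplus. We bound the surplus of each type of cell using~\eqref{eq:half}.
\begin{itemize}
\item A crowded cell with $g\ge4\ell$ heavy members has surplus at least $g/2-\ell\ge g/4$.
\item In a delicate cell the demand decreases by $\rho+\sum_{p\in M}d_p$. By~\eqref{eq:rho} and~\eqref{eq:node}, the surplus is
\begin{equation}\label{eq:surplus}
\sum_{p\in M}d_p\Bigl(1-\frac{\ell}{V_p(X)}\Bigr)\ \ge\ \frac12\sum_{p\in M}\Bigl(1-\frac{L}{V_p(B)}\Bigr).
\end{equation}
Every player contributes a nonnegative amount to the right side, and a heavy player contributes at least $\frac14$.
\item In a plain cell, each of the $\ell$ slots serves at least one fresh player. Every heavy partial member is served in addition, and adds at least $\frac12$ to the surplus.
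\end{itemize}
Thus the surplus of every cell is at least $\frac14$ times its number of heavy partial members. In particular it is nonnegative.

Suppose the round is wide. Line~\ref{line:wide} does not shrink the block, so at least $8$ partial players are heavy. Hence $D$ decreases by at least $L+2=\theta+1$, which suffices because $x\le T$.

Suppose the round is narrow. As $h$ is marked, her cell is crowded or delicate. If it is crowded, its surplus is at least $\ell\ge1$. If it is delicate, we use $V_h(B)\ge L+x$ and $L+x\le T$. By~\eqref{eq:surplus} the surplus is at least
\[
\frac12\Bigl(1-\frac L{L+x}\Bigr)=\frac{x}{2(L+x)}\ge\frac x{2T}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:solvent}
The solvency condition holds at the end of the round.
\end{lemma}

\begin{proof}
Let $p$ be a player who is still active. If she was not in the pool, her debt is unchanged. If she was, then she was light by Lemma~\ref{lem:legal}. So $V_p(B)\le\min\{V_h(B),T\}$, and her debt grew by at most $x$. The total debt of the active players therefore grows by at most $Px$. By Lemma~\ref{lem:progress}, $A-D$ grows by at least $x/(2T)$, and so $2PT(A-D)$ grows by at least $Px$.

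For the individual bound, Lemma~\ref{lem:potentials} and $(1+1/P)^P\ge2$ give $a_p\le P^3+P\log_2n\le2P^3$. Each pool that $p$ has been in added at most $T$ to her debt. Hence $t_p\le2P^3T$.
\end{proof}

This completes the induction. By Lemma~\ref{lem:progress} there are at most $n/L$ rounds. It remains to check the last step.

\begin{lemma}\label{lem:final}
At line~\ref{line:final} the number of active players is positive and less than $2L^{31}$, and these players satisfy $\sum_p d_p/V_p(C)\le1$.
\end{lemma}

\begin{proof}
Initially $D=n\ge L^{31}$, and a round decreases $D$ by at most $P$. So at this point $L^{31}-P\le D<L^{31}$, and~\eqref{eq:half} gives the first claim. Moreover $A\ge D\ge4L^{30}$. Hence $A\ge4PT$, and solvency gives $t_p\le A/2$ for every active $p$. We use~\eqref{eq:value}, the inequality $\frac1{1-z}\le1+2z$ for $0\le z\le\frac12$, and solvency once more:
\[
\sum_p\frac{d_p}{V_p(C)}
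\le\sum_p d_p\Bigl(\frac1A+\frac{2t_p}{A^2}\Bigr)
\le\frac DA+\frac{4PT(A-D)}{A^2}
\le\frac DA+\frac{A-D}A=1 .\qedhere
\]
\end{proof}

So \Share\ applies in line~\ref{line:final}. With probability one the algorithm halts, having handed out the whole cake and served every player. A served player owns cake that she values at least $1$, so the output is proportionally fair.

\subsection{Complexity Analysis}\label{subsec:complexity}

Call a terminal node \emph{expensive} if it is handed out using \Share, and \emph{cheap} otherwise. A successful attempt at a halving tree makes one cut fewer than it has terminal nodes, so we charge one cut to each terminal node. A cheap node that serves $k$ players uses $k-1$ further cuts. Hence all cheap nodes together account for at most $n$ cuts.

We now bound everything else. The bounds below on the number of subroutine calls hold in every execution, and the bounds on the expected cost of a call hold conditionally on the history. So they may be multiplied.

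\paragraph{Thresholds and abandoned trees.}
In each round, \Select\ makes $O(\log n)$ expected cuts. By Lemma~\ref{lem:tree} the expected number of abandoned attempts in a round is at most $2/L$, and each makes fewer than $L$ cuts. Over at most $n/L$ rounds, this is $O((n/L)\log n)$ expected cuts.

\paragraph{Delicate cells and mixed slots.}
A round has at most $9$ marked players, so in total at most $9n/L$ delicate cells contain a marked player. Only in these cells can a fresh player become partial. Hence at most $9\ell n/(2L)$ players are ever partial. Every other delicate cell, and every mixed slot, serves at least one partial player. So there are $O(\ell n/L)$ delicate cells and mixed slots altogether. Each calls \Share\ with $O(\ell)$ players, for a total of $O((n/L)\ell^3\log n)$ expected cuts.

\paragraph{Crowded cells that contain a senior.}
The pools have at most $Pn/L$ members in total, counted with multiplicity. A senior has been in at least $P^3$ pools, and nobody is a senior twice. So there are at most $n/(LP^2)$ such cells. Each calls \Share\ with at most $P$ players, for a total of $O((n/L)\log n)$ expected cuts.

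\paragraph{The last step.}
By Lemmas~\ref{lem:share} and~\ref{lem:final}, line~\ref{line:final} makes $O(L^{62}\log n)$ expected cuts.

\medskip
Since $L=\Theta(n^{1/64})$ and $\ell=\Theta(\log n)$, the expected number of cuts is at most
\[
n+O\Bigl(\frac nL\,\ell^3\log n+L^{62}\log n\Bigr)
= n+O\bigl(n^{63/64}\log^4n\bigr)=n+O(n^{0.99}).
\]
Each cut is followed by $n$ evaluations. Finally, a player who never takes part in \Share\ receives a single interval. By the counts above, at most $O(\ell^2n/L+L^{31})=O(n^{0.99})$ players ever take part in \Share. This proves Theorem~\ref{thm:main}.

\section{The Lower Bounds}\label{sec:lower}

\subsection{Deterministic Algorithms}

The bound of~\cite{RW95,Krumke} says that with $n-1$ cuts, when every part is a single slice, about half of the value can be lost. We show that this obstruction persists however many cuts are made: an adversary can ensure that at most $\lfloor n/2\rfloor+1$ players are satisfied by single slices.

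\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $K=\lfloor n/2\rfloor+1$. The adversary keeps a positive value for every player and every slice, and uses these values to answer evaluations. It also keeps a set $W$ of players, and a label on each slice:
\begin{itemize}
\item An \emph{open} slice has an integer \emph{capacity} $k\ge1$ and an \emph{owner}. Every player other than the owner values it less than $2k$.
\item A \emph{closed} slice is valued less than $1$ by every player outside $W$.
\end{itemize}
The adversary maintains that $|W|$ plus the total capacity of the open slices is at most $K$. Initially $W$ is empty, and the whole cake is open with capacity $K$ and an arbitrary owner. This is valid because $n<2K$.

Consider a cut query to player $p$. If the requested value is attained at an endpoint of a slice, the adversary returns that endpoint. Otherwise the query falls inside a slice $X$, and prescribes positive values for $p$ on two new slices $X_1$ and $X_2$. The adversary returns the midpoint of $X$. It may divide each other player's value between $X_1$ and $X_2$ as it likes, and it does so as follows.

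\emph{Case 1: $X$ is closed.} The other players' values are divided evenly, and both new slices are closed.

\emph{Case 2: $X$ is open with capacity $k$, and $p$ is its owner.} If $k=1$, the other players' values are divided evenly, so they are below $1$ on both sides. Player $p$ is added to $W$, and both slices are closed. If $k\ge2$, the other players' values are divided in the ratio $(k-1):1$. The new slices get capacities $k-1$ and $1$, and $p$ owns both.

\emph{Case 3: $X$ is open with capacity $k$, and its owner is $o\ne p$.} Name the new slices so that $V_p(X_1)\le V_p(X_2)$. Then $V_p(X_1)<k$. If $k=1$, every other player is given a small positive value below $1$ for $X_1$. Then $X_1$ is closed, and $X_2$ is open with capacity $1$ and owner $o$. If $k\ge2$, player $o$ is given a small positive value below $1$ for $X_2$, and the values of all players other than $o$ and $p$ are divided in the ratio $(k-1):1$. Now $X_1$ gets capacity $k-1$ and owner $o$, which is valid because $V_p(X_1)<k\le2(k-1)$. The slice $X_2$ gets capacity $1$ and owner $p$.

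In each case the labels are valid, and $|W|$ plus the total capacity does not increase.

At any time, spreading each recorded value uniformly over its slice gives strictly positive densities that are consistent with all answers so far. If the algorithm ever makes $\lceil3n/2\rceil-2$ cuts against the adversary, we are done. Otherwise, consider the instance obtained in this way after its last cut. On this instance it must halt with a proportionally fair partition. A player whose part is a single slice either holds an open slice or belongs to $W$, so there are at most $K$ such players. Everyone else holds at least two slices. So there are at least $2n-K$ slices, and hence at least $2n-K-1=\lceil3n/2\rceil-2$ cuts.
\end{proof}

\subsection{Algorithms That Assign Intervals}

We use a simple variant of the permutation instances of Woeginger and Sgall~\cite{WS}.

\begin{proof}[Proof of Theorem~\ref{thm:conn}]
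Divide the cake into $n+1$ equal \emph{windows}, numbered $0,\dots,n$. Divide each window into $n$ equal \emph{spots}, numbered $1,\dots,n$, each open on the left and closed on the right. Assign the ranks $1,\dots,n$ to the players uniformly at random. The player of rank $r$ has value $\frac n{n+1}$ spread uniformly over spot $r$ of each window, and has no value elsewhere. For $\alpha>0$, the answer to $\cut_p(\alpha)$ lies in one of $p$'s own spots, in a window that is determined by $\alpha$ alone.

Let $I_1,\dots,I_n$ be the intervals of a proportionally fair partition, from left to right. One spot is worth less than $1$, so each interval overlaps at least two spots of its recipient in positive length. Its interior therefore contains a boundary between two windows. There are only $n$ such boundaries. Hence $I_j$ contains just the $j$th of them, and overlaps its recipient's spots in windows $j-1$ and $j$. Comparing $I_j$ with $I_{j+1}$ in window $j$ shows that the recipients' ranks increase from left to right. So $I_j$ goes to the player of rank $j$, and the point between $I_j$ and $I_{j+1}$ lies in spot $j$ or spot $j+1$ of window $j$.

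Call a cut \emph{useful} if, for some $j\in\{1,\dots,n-1\}$, it is made in window $j$ by the player of rank $j$ or $j+1$. We have shown that a useful cut is needed for each such $j$. It remains to show that the expected number of other cuts is at least $(n-2)/3$.

The first time that a player is asked a cut query, we reveal her rank and the set of players of smaller rank. This information determines the answers to all of her cut queries, and to all evaluations at her cut points. A \emph{gap} is a maximal run of consecutive unrevealed ranks. Conditioned on the history, the set of players in each gap is known, and their order is uniformly random. So when the algorithm first asks a cut query to a player in a gap of size $m$, her rank is uniform in that gap. The probability that this cut is not useful is at least $\max\{0,1-2/m\}$.

Let $w(m)=\max\{0,m-2\}/3$, and let $\Phi$ be the sum of $w$ over the sizes of the gaps. For $m\ge2$, the query just described decreases $\Phi$ in expectation by
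\[
w(m)-\frac2m\sum_{i=0}^{m-1}w(i)=\frac{m-2}3-\frac{(m-2)(m-3)}{3m}=1-\frac2m .
\]
For $m=1$ it leaves $\Phi$ unchanged. Summing over the at most $n$ first queries, the expected number of cuts that are not useful is at least the expected total decrease of $\Phi$. Initially $\Phi=(n-2)/3$. At the end, at least one of every two consecutive ranks has made a cut, so $\Phi=0$.

Averaged over the ranks, the expected number of cuts is therefore at least $n-1+(n-2)/3=(4n-5)/3$. The same bound then holds for some fixed assignment of ranks.
\end{proof}

\section{Other Related Work}\label{sec:related}

When evaluations are counted along with cuts, there is a parallel picture at a different scale. Deterministic algorithms need $\Omega(n\log n)$ queries~\cite{WS,EP}, and so do randomized algorithms that assign intervals~\cite{APT,Shah}, while general randomized algorithms need only $O(n)$~\cite{Shah}. Those lower bounds say nothing about cuts alone, as the algorithms of~\cite{EvenPaz,AIMP} show.

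The algorithm in~\cite{Shah} superimposes several divisions of the whole cake and outputs $O(n)$ intervals. Besides the two-player subroutine, it shares with ours the need to keep the number of partly satisfied players small. Randomness is essential to that subroutine, since no deterministic algorithm handles an irrational entitlement with a bounded number of queries~\cite{BM}. The potentials~\eqref{eq:adv} and~\eqref{eq:age} are of a standard kind, used to analyze cup games such as that of Dietz and Sleator~\cite{DietzSleator}.

For approximate fairness, Sgall and Woeginger~\cite{SW} guarantee each player a $(1-\varepsilon)/n$ fraction deterministically with $O_\varepsilon(n)$ cuts. Edmonds and Pruhs~\cite{EP06} guarantee a constant fraction of a fair share with a linear number of queries, using randomness.

A separate line of work asks how many cuts a fair division must contain when the densities are known, for example under unequal entitlements~\cite{SegalHalevi,CNS}. For equal entitlements that number is $n-1$, so the overhead studied here comes entirely from not knowing the densities.

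\section{Conclusion}

With free evaluations, the optimal expected number of cuts for proportional fairness is $(1+o(1))n$. The leading constant is at least $3/2$ for deterministic algorithms, and at least $4/3$ for algorithms that assign intervals on all instances. Two parts of Steinhaus' problem seem to us the natural next targets.

\paragraph{Open Question 1:} What is the leading constant for deterministic algorithms? It is finite by~\cite{AIMP}. The bound of Theorem~\ref{thm:det} is exact for $n\le5$, but we do not know whether $(3/2+o(1))n$ cuts suffice.

\paragraph{Open Question 2:} How large is the lower-order term for randomized algorithms? The exponent in Theorem~\ref{thm:main} can surely be reduced. Is a polynomial overhead necessary, or do $n+\mathrm{polylog}(n)$ expected cuts suffice?

\end{document}
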